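\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Growth Conditions for the Stochastic Maximum Principle with Quadratic Generators and Sample-wise Constraints}
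\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji and Xu proved a stochastic maximum principle (SMP) for forward-backward systems with an invertibly controlled diffusion, a generator of quadratic growth in $z$, a bounded terminal function, and a terminal state confined almost surely to a convex set $K$. They require the derivative of the generator to be $O(|z|^2)$ in the state and $O(|z|)$ in the control. Taking the diffusion coefficient as the control and keeping their other hypotheses, we determine how far these two conditions can be relaxed, for every convex $K$ with at least two points. The first cannot be relaxed at all. For every nondecreasing rate that is not $O(|z|^2)$ we construct a problem in which optimal controls exist, the adjoint system has bounded coefficients along each of them, and each of them violates the SMP. The second can be deleted when $K$ has nonempty interior. It cannot be relaxed when the interior is empty, because the adjoint system may then be unsolvable. As an application we treat robust utility maximization with bankruptcy prohibition and portfolio-dependent risk aversion.

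\section{Introduction}

Since the work of Kobylanski \cite{Kob}, backward stochastic differential equations (BSDEs) whose generators grow quadratically in $z$ have become a standard description of risk-sensitive and robust criteria \cite{EH,HIM,Sk}. Necessary conditions for optimizing such a criterion are found by differentiating the BSDE, so they come with growth conditions on the derivatives of the generator. We ask which of these conditions are needed for the conclusion, and which are needed only for the proof.

We study the problem of Ji and Xu \cite{JX}. It is to minimize $\E[h(X_T,Y_0)]$ subject to
\begin{equation}\label{classical}
\left\{
\begin{array}{rl}
dX_t=&b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t,\\
dY_t=&-f(t,X_t,Y_t,Z_t,u_t)dt+Z_t^{\intercal}dW_t,\\
X_0=&x_0,\quad Y_T=\Phi(X_T),
\end{array}\right.
\end{equation}
and to the sample-wise constraint $X_T\in K$ a.s., where $K\subseteq\R^n$ is convex. The case $K=[0,\infty)$ is the prohibition of bankruptcy \cite{BJPZ,EPQ01}, and $K=[0,1]$ occurs in hypothesis testing \cite{JZ10}. The function $\Phi$ is bounded and $u\mapsto\sigma(t,x,u)$ is invertible. Hence $\theta=\sigma(t,x,u)$ can serve as the control, and we write $g$ for $f$ expressed in this variable.

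For Lipschitz generators, the stochastic maximum principle (SMP) for this problem was obtained by perturbing the terminal state \cite{EPQ01,JP,JZ06,Wei}. Ji and Xu extended it to quadratic generators that satisfy
\begin{equation}\label{growth}
|g_x|\le L\big(1+|y|+\phi_1(|z|)\big),\qquad |g_\theta|\le L\big(1+|y|+\phi_2(|z|)\big)
\end{equation}
with $\phi_1(s)=s^2$ and $\phi_2(s)=s$. The first bound is familiar from the differentiability theory of quadratic BSDEs \cite{IdR}. The second excludes a generator as simple as $\mathsf a(\theta)|z|^2$, in which the control affects the sensitivity to risk. The global SMPs without state constraints of Hu, Ji and Xu \cite{HJX} and of Hu, Li and Wen \cite{HLW} exclude it too. They assume that $f_x$ is bounded and that the oscillation of $f$ in $u$ grows at most linearly in $z$.

Keep the other hypotheses of \cite{JX}, let $K$ have at least two points, and let $\phi_1,\phi_2$ be nondecreasing. Our main result, Theorem \ref{main}, says that the SMP holds for all data satisfying (\ref{growth}) if and only if
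\[
\phi_1(s)=O(s^2)\qquad\text{and}\qquad\big[\ \Int K\neq\emptyset\ \text{ or }\ \phi_2(s)=O(s)\ \big].
\]
The counterexample for $\phi_1$ exists already for the scalar equation $dX=u\,dW$. Its generator is bounded and Lipschitz in $(y,z)$, and all first derivatives of the data are bounded along every optimal trajectory. So the SMP makes sense there, and it is false at every optimal control. The counterexample for $\phi_2$ is of a milder kind: the adjoint system has no solution when the cost multiplier is positive, and no abnormal multiplier exists. When $\Int K\ne\emptyset$, optimality itself rules out this situation. The closest earlier results on the negative side that we know of are deterministic. They are the minimizers of Ball and Mizel \cite{BM} that violate the Euler--Lagrange equation; see also Clarke and Vinter \cite{CV}.

Three difficulties arise when nothing is assumed on the growth of $g_\theta$. First, a convex perturbation of the terminal state changes $\theta$ also where $Z$ is large, so its cost is no longer known to be $O(\eps)$. Second, a perturbation of $\theta$ that avoids the large values of $Z$ has a differentiable cost, but it generally violates the terminal constraint. Third, $g_\theta$ is integrated against $dW$ in the adjoint equation, and no a priori estimate makes it square integrable.

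We deal with the first two by perturbing $\theta$ only where the optimal trajectory is bounded, and stopping before feasibility is lost. At the stopping time, a short Brownian increment selects at random among finitely many admissible continuations, and it selects the optimal one with probability $1-O(\eps)$. Quadratic growth keeps the cost of this selection at $O(\eps)$. The resulting variational inequality forces the missing square integrability. Imitating randomized controls inside the Brownian filtration is a known device; for instance, Pfeiffer \cite{Pf} uses it for constraints on the terminal law. The BMO linearization that we use follows \cite{BC,HIM,JX}.

The paper is arranged as follows. Section 2 formulates the problem and states the main theorem. Section 3 proves the SMP, and Section 4 constructs the counterexamples. Section 5 contains the application.

\section{Preliminaries and problem formulation}

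Fix $T>0$, $n,d\ge1$ and $r\ge2$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)$. Stopping times take values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\F_\tau]$. Matrices carry the trace scalar product, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. The constant $C$ may change from line to line. We use the following notation.

\noindent $\mathcal S^s$: continuous adapted processes with $\sup_t|\varphi_t|\in L^s$.

\noindent $\mathcal M^{k,s}$: progressive processes with $\|\varphi\|_{k,s}=\big\|(\int_0^T|\varphi_t|^kdt)^{1/k}\big\|_{L^s}<\infty$.

\noindent $\mathrm{BMO}$: continuous martingales with $\|M\|_{\mathrm{BMO}}^2=\sup_\tau\|\E_\tau[\langle M\rangle_T-\langle M\rangle_\tau]\|_\infty<\infty$.

\noindent $\mathcal E(M)$ and $H\cdot W$: the stochastic exponential and the stochastic integral.

\noindent Convergence of processes in measure refers to $dt\otimes d\PP$.

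\subsection{Classical formulation}

In \cite{JX} the control in (\ref{classical}) is an $\R^{n\times d}$-valued process in $\mathcal M^{2,r}$, for a particular large $r$ determined by the data. The coefficients $b,\sigma$ have bounded continuous derivatives in $(x,u)$, and $|\sigma(t,x,u)-\sigma(t,x,u')|\ge c|u-u'|$ for some $c>0$. Let $\tilde\sigma(t,x,\cdot)$ be the inverse of $\sigma(t,x,\cdot)$ and put
\[
l(t,x,\theta)=-b(t,x,\tilde\sigma(t,x,\theta)),\qquad g(t,x,y,z,\theta)=f(t,x,y,z,\tilde\sigma(t,x,\theta)).
\]
This turns (\ref{classical}) into the backward problem below. Conversely, every backward problem comes from a classical one with $\sigma(t,x,u)=u$.

\subsection{Backward formulation}

Let $K\subseteq\R^n$ be nonempty and convex, not necessarily closed. The admissible controls are $\Uad=\{\xi\in L^r(\F_T):\xi\in K\text{ a.s.}\}$. The state equation is
\begin{equation}\label{state}
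\left\{
\begin{array}{ll}
dX^\xi_t=-l(t,X^\xi_t,\theta^\xi_t)dt+\theta^\xi_tdW_t,& X^\xi_T=\xi,\\[2pt]
dY^\xi_t=-g(t,X^\xi_t,Y^\xi_t,Z^\xi_t,\theta^\xi_t)dt+(Z^\xi_t)^{\intercal}dW_t,\quad& Y^\xi_T=\Phi(\xi).
\end{array}\right.
\end{equation}
An admissible $\xi$ is \emph{feasible} if $X_0^\xi=x_0$. A feasible control is \emph{optimal} if it minimizes $J(\xi)=\E[h(\xi,Y_0^\xi)]$ among feasible controls. The next assumption consists of the hypotheses of \cite{JX} other than (\ref{growth}).

\begin{assumption}\label{A}
The deterministic functions $l,g,\Phi,h$ and their first derivatives in $(x,y,z,\theta)$ are continuous. For some $L>0$, the functions $\Phi,\Phi_x,l_x,l_\theta,g_y$ are bounded by $L$, and
\[
|g(t,x,0,0,\theta)|\le L,\qquad |g_z|\le L(1+|z|),\qquad |h_x|+|h_y|\le L(1+|x|+|y|).
\]
\end{assumption}

Let $\bar\xi$ be feasible, with trajectory $(\bar X,\bar Y,\bar Z,\bar\theta)$. We write $l_x(t)$, $g_\theta(t)$, etc.\ for derivatives along this trajectory. The adjoint system is
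\begin{equation}\label{adjoint}
\left\{
\begin{array}{l}
dp_t=\big[l_x(t)^{\intercal}p_t+q_tg_x(t)\big]dt+\big[\sum_ip^i_tl^i_\theta(t)+q_tg_\theta(t)\big]dW_t,\\[2pt]
dq_t=q_tg_y(t)dt+q_tg_z(t)^{\intercal}dW_t,\\[2pt]
p_0=a_1,\qquad q_0=a_0\E[h_y(\bar\xi,\bar Y_0)].
\end{array}\right.
\end{equation}
The expectation in $q_0$ is not written in \cite{JX}. It is needed for $q$ to be adapted when $h_y$ depends on $x$, and it plays no role in our counterexamples.

\begin{definition}\label{defSMP}
The control $\bar\xi$ satisfies the SMP if there is $(a_0,a_1)\in[0,\infty)\times\R^n$, not zero, such that $\int_0^T(|q_tg_x(t)|+|q_tg_\theta(t)|^2)dt<\infty$ a.s.\ and the solution of (\ref{adjoint}) satisfies
\begin{equation}\label{SMP}
\ip{p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0)}{v-\bar\xi}\ge0\qquad\text{for all }v\in K,\quad\text{a.s.}
\end{equation}
\end{definition}

\begin{theorem}\label{main}
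Let $K$ be convex with at least two points, and let $\phi_1,\phi_2:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.

(a) For every $x_0$ and all data that satisfy Assumption \ref{A} and (\ref{growth}) for some $L$, every optimal control satisfies the SMP.

(b) As $s\to\infty$ we have $\phi_1(s)=O(s^2)$, and either $\Int K\ne\emptyset$ or $\phi_2(s)=O(s)$.
\end{theorem}

Theorem \ref{positive} shows that (b) implies (a). Theorems \ref{ex1} and \ref{ex2} give the converse. We shall use four standard facts.

\smallskip
\noindent\textbf{(P1)} \cite{BDHPS,EPQ97}. Lipschitz BSDEs are uniquely solvable in $\mathcal S^2\times\mathcal M^{2,2}$. Suppose that $(D,\Theta)$ in this space satisfies $dD=-Fdt+\Theta dW$ on $[0,\tau]$, with $|F|\le C(|D|+|\Theta|)+\varphi$ and $\varphi\ge0$. Then, for stopping times $\tau'\le\tau$,
\[
|D_{\tau'}|^2+\E_{\tau'}\int_{\tau'}^\tau|\Theta_t|^2dt\le C\,\E_{\tau'}\Big[|D_\tau|^2+\Big(\int_{\tau'}^\tau\varphi_tdt\Big)^2\Big].
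\]
For $s\ge2$, the norm of $(D,\Theta)$ in $\mathcal S^s\times\mathcal M^{2,s}$ on $[0,\tau]$ is at most $C_s\big\||D_\tau|+\int_0^\tau\varphi_tdt\big\|_{L^s}$.

\noindent\textbf{(P2)} \cite{Kob,HIM,JX}. Under Assumption \ref{A}, the second equation in (\ref{state}) has a unique solution with $Y^\xi$ bounded. Moreover $\|Y^\xi\|_\infty+\|Z^\xi\cdot W\|_{\mathrm{BMO}}\le A$, where $A$ depends only on $L$ and $T$. We fix $\gamma>0$ such that $|g|\le\frac\gamma2(1+|z|^2)$ for $|y|\le A$.

\noindent\textbf{(P3)} \cite{Kaz}. If $\|M\|_{\mathrm{BMO}}\le B$, then $\E_\tau[(\langle M\rangle_T-\langle M\rangle_\tau)^k]\le k!B^{2k}$ for all integers $k\ge1$. Also $\E_\tau\sup_{t\ge\tau}(\mathcal E(M)_t/\mathcal E(M)_\tau)^{\varrho_0}\le C$, with $\varrho_0>1$ and $C$ depending only on $B$.

\noindent\textbf{(P4)} By uniqueness, two controls that agree on an event $B\in\F_\tau$ have the same trajectories on $B$ from time $\tau$ on.

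\section{Stochastic maximum principle}

Throughout this section, Assumption \ref{A} holds, $\bar\xi$ is optimal, and
\begin{equation}\label{gx}
|g_x|\le L(1+|y|+|z|^2).
\end{equation}
No bound on $g_\theta$ is assumed. Put
\begin{gather*}
Q_t=e^{\int_0^tg_y(s)ds}\,\mathcal E(g_z\cdot W)_t,\qquad q_t=\E[h_y(\bar\xi,\bar Y_0)]\,Q_t,\qquad \varpi=q_T\Phi_x(\bar\xi)+h_x(\bar\xi,\bar Y_0),\\
\Delta_t(x,\theta)=g(t,x,\bar Y_t,\bar Z_t,\theta)-g(t,\bar X_t,\bar Y_t,\bar Z_t,\bar\theta_t).
\end{gather*}
Thus $q$ is the adjoint process for $a_0=1$, and $|\Delta_t|\le\gamma(1+|\bar Z_t|^2)$. By (P3) and dominated convergence,
\begin{equation}\label{DC}
\text{if }F^j\to0\text{ in measure and }|F^j|\le C(1+|\bar Z|^2),\text{ then }\|F^j\|_{1,s}\to0\text{ for all }s<\infty.
\end{equation}

\begin{proposition}\label{lin}
For each $\xi\in\Uad$ there is a positive process $Q^\xi$ such that, for every stopping time $\tau$,
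\begin{equation}\label{linY}
Y_0^\xi-\bar Y_0=\E\Big[Q^\xi_\tau(Y^\xi_\tau-\bar Y_\tau)+\int_0^\tau Q^\xi_t\,\Delta_t(X^\xi_t,\theta^\xi_t)dt\Big].
\end{equation}
There is $\varrho>1$ such that $Q^\xi\to Q$ in $\mathcal S^\varrho$ as $\xi\to\bar\xi$ in $L^2$.
\end{proposition}

\begin{proof}
Let $(\alpha_t,\beta_t)$ be the average of $(g_y,g_z)(t,X_t^\xi,\cdot,\cdot,\theta_t^\xi)$ over the segment from $(\bar Y_t,\bar Z_t)$ to $(Y^\xi_t,Z^\xi_t)$. Set $Q^\xi=e^{\int\alpha dt}\mathcal E(\beta\cdot W)$. We have $|\alpha|\le L$ and $|\beta|\le L(1+|\bar Z|+|Z^\xi|)$, so (P3) applies with $\varrho_0$ and $C$ independent of $\xi$. The local martingale $Q^\xi(Y^\xi-\bar Y)+\int Q^\xi\Delta(X^\xi,\theta^\xi)dt$ therefore has an integrable supremum. This gives (\ref{linY}). With $s$ conjugate to $\varrho_0$, it also gives
\[
|Y^\xi_t-\bar Y_t|^s\le C\,\E_t\Big(|\Phi(\xi)-\Phi(\bar\xi)|+\int_0^T|\Delta_u(X^\xi_u,\theta^\xi_u)|du\Big)^s.
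\]
Let $\xi\to\bar\xi$ in $L^2$. By (P1), (\ref{DC}) and Doob's inequality, $\sup_t|Y^\xi_t-\bar Y_t|\to0$ in probability. It\^o's formula for $|Y^\xi-\bar Y|^2$, with (P2) and (P3), then gives $Z^\xi\to\bar Z$ in $\mathcal M^{2,2}$. Hence $(\alpha,\beta)\to(g_y,g_z)$ in $\mathcal M^{2,2}$, and $Q^\xi\to Q$ uniformly in probability. Any $\varrho\in(1,\varrho_0)$ will do.
\end{proof}

\subsection{Variational equation}

The variational equation for $X$ is
\begin{equation}\label{var}
d\hat X_t=-\big[l_x(t)\hat X_t+l_\theta(t)\hat\theta_t\big]dt+\hat\theta_tdW_t,
\end{equation}
where $l_\theta\hat\theta$ has components $\ip{l^i_\theta}{\hat\theta}$. It can be solved backward from a terminal value, or forward from $\hat X_0$ and $\hat\theta$. Since the constraint holds almost surely, we need expansions that are uniform on $\Omega$. Call a stopping time $S$ \emph{localizing} if $\sup_{t\le S}|\bar X_t|+\int_0^S|\bar\theta_t|^2dt$ is bounded.

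\begin{lemma}\label{unif}
Let $S$ be localizing, and let $(\hat X,\hat\theta)\in\mathcal S^2\times\mathcal M^{2,2}$ solve (\ref{var}) on $[0,S]$ with $\hat X$ bounded. Let $(X^\eps,\theta^\eps)\in\mathcal S^2\times\mathcal M^{2,2}$ solve $dX=-l(t,X,\theta)dt+\theta dW$ on $[0,S]$. Suppose that either

(i) $\|X^\eps_S-\bar X_S-\eps\hat X_S\|_\infty=o(\eps)$, or

(ii) $\hat\theta$ is bounded, $\theta^\eps=\bar\theta+\eps\hat\theta$, and $X_0^\eps=x_0+\eps\hat X_0$.

\noindent Then $\big\|\sup_{t\le S}|X^\eps_t-\bar X_t-\eps\hat X_t|\big\|_\infty=o(\eps)$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Put
\[
R^\eps_t=\eps^{-1}\big[l(t,\bar X_t+\eps\hat X_t,\bar\theta_t+\eps\hat\theta_t)-l(t,\bar X_t,\bar\theta_t)\big]-l_x(t)\hat X_t-l_\theta(t)\hat\theta_t.
\]
On $\{t\le S,\ |\bar\theta_t|+|\hat\theta_t|\le N\}$ the arguments stay in a compact set, so $R^\eps\to0$ uniformly there. Elsewhere on $[0,S]$ we have $|R^\eps|\le C(1+|\hat\theta|)\le CN^{-1}(1+|\bar\theta|^2+|\hat\theta|^2)$. Since $N$ is arbitrary, there are constants $c_\eps\to0$ with
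\[
\int_t^S|R^\eps_u|du\le c_\eps\Big(1+\int_t^S|\hat\theta_u|^2du\Big),\qquad t\le S.
\]
The pair $(D,\Theta)=(X^\eps-\bar X-\eps\hat X,\ \theta^\eps-\bar\theta-\eps\hat\theta)$ satisfies the hypothesis of (P1) with $\varphi=\eps|R^\eps|$. Since $\hat X$ is bounded, (P1) shows that $\hat\theta\cdot W$ is in BMO on $[0,S]$. Case (i) now follows from (P1) and (P3). In case (ii) we have $\Theta=0$ and $D_0=0$, and we apply Gronwall's lemma path by path.
\end{proof}

\subsection{Variational inequality}

We first describe the random selection among continuations.

\begin{lemma}\label{mix}
Let $\tau$ be a stopping time, $\xi_0,\dots,\xi_m\in\Uad$, $\vartheta=1+\sum_i|\xi_i|^2$ and $\delta>0$. For each $\F_\tau$-measurable probability vector $\lambda=(\lambda_0,\dots,\lambda_m)$ there is $\xi\in\Uad$ with $\xi\in\{\xi_0,\dots,\xi_m\}$ a.s.\ such that, on $\{\tau<T\}$,
\begin{gather}
\Big|X_\tau^\xi-\sum_i\lambda_iX_\tau^{\xi_i}\Big|\le\delta,\qquad |Y_\tau^\xi-Y_\tau^{\xi_0}|\le\gamma^{-1}e^{2\gamma A}(1-\lambda_0)+\delta,\label{mix1}\\
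\E_\tau\big[\vartheta\one_{\{\xi\ne\xi_0\}}\big]\le(1-\lambda_0)\E_\tau\vartheta+\delta.\label{mix2}
\end{gather}
If $\tau=0$, the map $\lambda\mapsto\xi$ can be chosen continuous into $L^2$.
\end{lemma}

We call $\xi$ a \emph{$\delta$-mixture at $\tau$} of $\xi_0,\dots,\xi_m$ with weights $\lambda$.

\begin{proof}
Take $\xi=\xi_0$ on $\{\tau=T\}$ and work on $\{\tau<T\}$. Let $\tau_j=\tau+(T-\tau)/j$. Applying the normal distribution function to $(W^1_{\tau_j}-W^1_\tau)/\sqrt{\tau_j-\tau}$ gives a variable $V_j$ that is uniform on $[0,1]$ given $\F_\tau$. Let $B_i=\{\sum_{k<i}\lambda_k\le V_j<\sum_{k\le i}\lambda_k\}$ and $\xi^j=\sum_i\xi_i\one_{B_i}$. By (P4), the trajectories of $\xi^j$ and $\xi_i$ agree on $B_i$ from time $\tau_j$ on. Conditioning the equation for $X$ on $\F_\tau$ and using (P1), we get
\[
\Big|X^{\xi^j}_\tau-\sum_i\lambda_iX^{\xi_i}_\tau\Big|\le\sum_i\E_\tau|X^{\xi_i}_{\tau_j}-X^{\xi_i}_\tau|+C\big(\E_\tau\vartheta/j\big)^{1/2}.
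\]
By the choice of $\gamma$, both processes $\exp(\pm\gamma Y^{\xi^j}_t+\gamma^2t/2)$ are submartingales. Therefore
\[
e^{\pm\gamma(Y^{\xi^j}_\tau-Y^{\xi_0}_\tau)}\le1+e^{2\gamma A}(1-\lambda_0)+\frac Cj+C\sum_i\E_\tau|Y^{\xi_i}_{\tau_j}-Y^{\xi_i}_\tau|.
\]
Since $B_0\in\F_{\tau_j}$, we also have $\E_\tau[\vartheta\one_{B_0^c}]\le(1-\lambda_0)\E_\tau\vartheta+\E_\tau|\E_{\tau_j}\vartheta-\E_\tau\vartheta|$.

Thus $\xi^j$ satisfies (\ref{mix1})--(\ref{mix2}) with $\delta$ replaced by an $\F_\tau$-measurable error. This error does not depend on $\lambda$ and tends to $0$ in $L^1$. Take $\xi=\xi^j$ for the first $j$ at which it is at most $\delta$, and use (P4). If $\tau=0$, this $j$ is deterministic and independent of $\lambda$, and continuity follows by dominated convergence.
\end{proof}

Mixing at time $0$ removes the initial constraint. Let $\mathcal A=\conv\{X_0^\xi:\xi\in\Uad\}$.

\begin{lemma}\label{calm}
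If $x_0\in\Int\mathcal A$, there is $C_0$ such that $J(\xi)+C_0|X_0^\xi-x_0|\ge J(\bar\xi)$ for all $\xi\in\Uad$ with $\|\xi-\bar\xi\|_{L^2}\le1$.
\end{lemma}

\begin{proof}
Take a simplex with vertices in $\mathcal A$ that contains a closed ball of center $x_0$ and radius $2\rho$. Barycentric coordinates give $\xi_1,\dots,\xi_m\in\Uad$ and probability vectors $\mu(y)$, continuous in $y$, with $\sum_i\mu_i(y)X_0^{\xi_i}=y$ on this ball.

We may assume that $x=X_0^\xi\ne x_0$. Put $\eps=|x-x_0|/(\rho+|x-x_0|)$ and $y_0=x_0-\rho(x-x_0)/|x-x_0|$, so that $(1-\eps)x+\eps y_0=x_0$. For $|e|\le\rho$, let $\xi(e)$ be the $\eps\rho$-mixture at $0$ of $\xi,\xi_1,\dots,\xi_m$ with weights $(1-\eps,\eps\mu(y_0+e))$. The continuous map $e\mapsto e-\eps^{-1}(X_0^{\xi(e)}-x_0)$ sends $\{|e|\le\rho\}$ into itself. By Brouwer's theorem some $\xi(e)$ is feasible. The growth of $h$ and (\ref{mix1})--(\ref{mix2}) give $J(\bar\xi)\le J(\xi(e))\le J(\xi)+C\eps$, with $C$ independent of $\xi$.
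\end{proof}

For the rest of this subsection assume that $\Int K\ne\emptyset$ and $x_0\in\Int\mathcal A$. Let $\mathsf x(\cdot,w)$ solve $\dot{\mathsf x}=-l(t,\mathsf x,0)$ with $\mathsf x(T,w)=w$. Fix a localizing time $S$, a compact set $K_0\subset\Int K$, a number $\eta_0>0$, and $\F_S$-measurable variables $v\in K_0$ and $\eta\in[\eta_0,1]$. Let $(\hat X,\hat\theta)$ solve (\ref{var}) on $[0,S]$ with
\begin{equation}\label{target}
\hat X_S=\eta\,\big(\mathsf x(S,v)-\bar X_S\big).
\end{equation}
By (P1), $\hat X$ is bounded and $\hat\theta\cdot W\in\mathrm{BMO}$.

Choose a compact neighborhood $K_1\subset K$ of $K_0$. The flow $\mathsf x(t,\cdot)$ is bi-Lipschitz, uniformly in $t$. So there is $\rho>0$ such that every point within distance $\rho$ of $\mathsf x(t,K_0)$ lies in $\mathsf x(t,K_1)$. Also $X^w_S=\mathsf x(S,w)$ for every $\F_S$-measurable $w\in K_1$. Hence, for $\eps\in(0,1]$ and each $\F_S$-measurable $e$ with $|e|\le\eta_0\rho$, there is such a $w$ with
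\begin{equation}\label{close}
\bar X_S+\eps(\hat X_S+e)=(1-\eps\eta)\bar X_S+\eps\eta X_S^w.
\end{equation}
We define an admissible control $\xi[\eps,e,\delta]$ as follows. On $\{S=T\}$ it is the point (\ref{close}), which lies in $K$. On $\{S<T\}$ it is a $\delta$-mixture at $S$ of $\bar\xi,w$ with weights $(1-\eps\eta,\eps\eta)$. Its state at time $S$ is within $\delta$ of (\ref{close}).

\begin{lemma}\label{cone}
There are $\kappa\in(0,\eta_0\rho/3]$, $\eps_0\in(0,1]$ and $\xi_1,\dots,\xi_{2n}\in\Uad$ such that, a.s., for all $t\le S$ and $|e|\le3\kappa$,
\[
\bar X_t+\eps_0(\hat X_t+e)\in\conv\{X_t^{\xi_1},\dots,X_t^{\xi_{2n}}\}.
\]
\end{lemma}

\begin{proof}
Let $\dot\Xi=-l_x(t)\Xi$ with $\Xi_0=I$. The operator norms of $\Xi$ and $\Xi^{-1}$ are at most $M=e^{LT}$. Let $b_1,\dots,b_{2n}$ be the vectors $\pm(\eta_0\rho/M)e_k$. Then $\conv\{\Xi_tb_i\}$ contains the centered ball of radius $4\kappa:=\eta_0\rho/(M^2\sqrt n)$. Each pair $(\hat X+\Xi b_i,\hat\theta)$ solves (\ref{var}). Put $\xi_i=\xi[\eps_0,\Xi_Sb_i,\eps_0^2]$. By Lemma \ref{unif}(i), for small $\eps_0$,
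\[
\big|\eps_0^{-1}(X_t^{\xi_i}-\bar X_t)-\hat X_t-\Xi_tb_i\big|\le\kappa,\qquad t\le S.
\]
Moving each point by at most $\kappa$ changes the support function of a convex hull by at most $\kappa$ on unit vectors. The claim follows.
\end{proof}

Let $\mathcal G_N=\{(t,\omega):|\bar Z_t|+|\bar\theta_t|\le N\}$. Call a solution $(\check X,\check\theta)$ of (\ref{var}) on $[0,S]$ \emph{tame} if $\check X_0=\hat X_0$ and $|\check\theta|\le N\one_{\mathcal G_N}$ for some $N$.

\begin{theorem}\label{VI}
There are nonnegative integrable variables $\Upsilon$ and $\Upsilon'$, with $\Upsilon$ independent of the choice of $\eta$ and $\eta_0$, such that the following holds. If $(\check X,\check\theta)$ is tame and $\tau\le S$ is a stopping time with $|\check X-\hat X|\le2\kappa$ on $[0,\tau]$, then
\begin{equation}\label{vi}
\begin{aligned}
C_0|\hat X_0|&+\E\int_0^\tau q_t\big(\ip{g_x(t)}{\check X_t}+\ip{g_\theta(t)}{\check\theta_t}\big)dt\\
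&+\E\big[\one_{\{\tau=T\}}\ip{\varpi}{\check X_\tau}+\one_{\{S<T\}}\eta\Upsilon+\one_{\{\tau<S\}}\Upsilon'\big]\ \ge\ 0.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
On $[0,\tau]$, solve the equation for $X$ forward from $x_0+\eps\hat X_0$ with $\theta^\eps=\bar\theta+\eps\check\theta$, and call the solution $X^\eps$. By Lemma \ref{unif}(ii), $X^\eps=\bar X+\eps\check X+o(\eps)$ uniformly. So for small $\eps\le\eps_0$,
\[
X^\eps_\tau=\bar X_\tau+\eps(\hat X_\tau+e^\eps),\qquad|e^\eps|\le3\kappa.
\]
By Lemma \ref{cone}, $X^\eps_\tau$ is a convex combination of $\bar X_\tau,X^{\xi_1}_\tau,\dots,X_\tau^{\xi_{2n}}$ in which $\bar X_\tau$ has weight $1-\eps/\eps_0$. Choose the weights of least Euclidean norm, which are $\F_\tau$-measurable. On $\{\tau<S\}$ let $\xi^\eps$ be the corresponding $\delta$-mixture at $\tau$. On $\{\tau=S\}$ let $\xi^\eps=\xi[\eps,e^\eps,\delta]$.

By (P4), $|X_\tau^{\xi^\eps}-X^\eps_\tau|\le\delta$. For fixed $\eps$, (P1) shows that $(X^{\xi^\eps},\theta^{\xi^\eps})\to(X^\eps,\theta^\eps)$ in measure on $[0,\tau]$ as $\delta\to0$. Let $\varrho^*$ be conjugate to $\varrho$. By (\ref{DC}) we can choose $\delta\le\eps^2$ so small that
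\begin{equation}\label{small}
\big\|\one_{[0,\tau]}\big(\Delta(X^{\xi^\eps},\theta^{\xi^\eps})-\Delta(X^\eps,\theta^\eps)\big)\big\|_{1,\varrho^*}\le\eps^2.
\end{equation}
Then $X_0^{\xi^\eps}=x_0+\eps\hat X_0+O(\eps^2)$. Moreover $\xi^\eps\to\bar\xi$ in $L^2$, by (\ref{mix2}).

On $[0,\tau]$, the quotient $\eps^{-1}\Delta(X^\eps,\theta^\eps)$ converges pointwise to $\ip{g_x}{\check X}+\ip{g_\theta}{\check\theta}$. It is dominated by $C(1+|\bar Z|^2)$. Indeed, on $\mathcal G_N$ all arguments of $g$ stay in a compact set. Off $\mathcal G_N$ we have $\theta^\eps=\bar\theta$, and (\ref{gx}) applies. By (\ref{DC}) and (\ref{small}), $\eps^{-1}\Delta(X^{\xi^\eps},\theta^{\xi^\eps})$ converges to the same limit in $\mathcal M^{1,\varrho^*}$ on $[0,\tau]$.

Next consider $\eps^{-1}(Y_\tau^{\xi^\eps}-\bar Y_\tau)$. On $\{\tau=T\}$ it converges boundedly to $\ip{\Phi_x(\bar\xi)}{\check X_\tau}$. By (\ref{mix1}), its modulus is at most $C\eta+\eps$ on $\{\tau=S<T\}$, and at most $C/\eps_0+\eps$ on $\{\tau<S\}$. Proposition \ref{lin} now gives $Y_0^{\xi^\eps}-\bar Y_0=O(\eps)$. It also allows us to replace $Q^{\xi^\eps}$ by $Q$ in (\ref{linY}), with error $o(\eps)$. Consequently
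\[
J(\xi^\eps)-J(\bar\xi)=q_0(Y_0^{\xi^\eps}-\bar Y_0)+\E\big[h(\xi^\eps,\bar Y_0)-h(\bar\xi,\bar Y_0)\big]+o(\eps).
\]
In the last expectation, the event $\{\tau=T\}$ contributes $\eps\E[\one_{\{\tau=T\}}\ip{h_x(\bar\xi,\bar Y_0)}{\check X_\tau}]+o(\eps)$. On its complement we use (\ref{mix2}) and $|h(x,\bar Y_0)|\le C(1+|x|^2)$. Insert these estimates in Lemma \ref{calm}, divide by $\eps$, and let $\eps\to0$. This gives (\ref{vi}) with
\[
\Upsilon=C\big(1+\sup_tQ_t+|\bar\xi|^2\big),\qquad \Upsilon'=C\eps_0^{-1}\Big(1+\sup_tQ_t+|\bar\xi|^2+\sum_i|\xi_i|^2\Big),
\]
where $C$ depends only on the data, $q_0$ and $K_1$.
\end{proof}

We shall apply Theorem \ref{VI} to the tame solution $\hat X^N$ with integrand $\hat\theta^N=\hat\theta\one_{\mathcal G_N\cap\{|\hat\theta|\le N\}}$. Since $\hat\theta^N\to\hat\theta$ in $\mathcal M^{2,2}$, we have $\hat X^N\to\hat X$ in $\mathcal S^2$. Therefore
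\begin{equation}\label{tauN}
\tau_N=S\wedge\inf\{t:|\hat X^N_t-\hat X_t|\ge\kappa\}\qquad\text{satisfies}\qquad\PP(\tau_N<S)\to0.
\end{equation}

\subsection{Maximum principle}

We first show that optimality makes the adjoint system solvable.

\begin{lemma}\label{square}
If $\Int K\ne\emptyset$ and $x_0\in\Int\mathcal A$, then $\int_0^T|q_0g_\theta(t)|^2dt<\infty$ a.s.
\end{lemma}

\begin{proof}
Suppose not, so that $q_0\ne0$. The process $|\bar X_t|+\int_0^t|\bar\theta|^2du$ is a.s.\ bounded on $[0,T]$. Hence there is a localizing $S$ with $\PP(\int_0^S|g_\theta|^2dt=\infty)>0$. Take $\eta=1$ and a constant $v\in\Int K$ in (\ref{target}). By (\ref{tauN}), there are $N$ and $a>0$ such that
\[
B=\Big\{\int_0^{\tau_N}|g_\theta|^2dt=\infty,\ \inf_t|q_t|\ge a\Big\}\qquad\text{satisfies}\qquad\PP(B)\ge3a.
\]
Given $R>0$, choose $M$ so large that $I_t=\int_0^t|g_\theta|^2\one_{\mathcal G_M}du$ satisfies $\PP(B\cap\{I_{\tau_N}>R\})\ge2a$. For $c>0$ define, on $[0,S]$,
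\[
\theta'_t=-\sgn(q_0)\,cR^{-1/2}\,g_\theta(t)\one_{\mathcal G_M}\one_{\{I_t\le R\}}.
\]
This process is bounded, and $\int_0^S|\theta'_t|^2dt\le c^2$. Let $X'$ solve (\ref{var}) forward from $0$ with integrand $\theta'$. Then $\E\sup_{t\le S}|X'_t|^2\le Cc^2$. So we can fix $c$, independently of $R$, with $\PP(\sup_{t\le S}|X'_t|\ge\kappa)\le a$.

Apply (\ref{vi}) to $\check X=\hat X^N+X'$ and $\tau=\tau_N\wedge\inf\{t:|X'_t|\ge\kappa\}$. On $[0,\tau]$, both $\check X$ and $\ip{g_\theta}{\hat\theta^N}$ are bounded independently of $R$. Hence $\E\int_0^\tau q_t\ip{g_\theta(t)}{\theta'_t}dt\ge-C$, with $C$ independent of $R$. But the integrand is nonpositive, and the integral is at most $-ac\sqrt R$ on an event of probability at least $a$. This is impossible for large $R$.
\end{proof}

\begin{theorem}\label{positive}
Let Assumption \ref{A} and (\ref{gx}) hold. Suppose that either

(i) $\Int K\ne\emptyset$, or

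(ii) $|g_\theta|\le L(1+|y|+|z|)$.

\noindent Then every optimal control satisfies the SMP. If $x_0\in\Int\mathcal A$, one can take $a_0=1$.
\end{theorem}

The SMP in case (ii) is the theorem of Ji and Xu \cite{JX} for their value of $r$. We include it because Lemma \ref{calm} gives it quickly for every $r\ge2$.

\begin{proof}
Let $\Gamma$ be the fundamental matrix of the equation for $p$ with $q=0$. It belongs to every $\mathcal S^s$. Let $\mathcal V_0$ be the convex set of bounded $\hat\xi$ with $\bar\xi+\hat\xi\in\Uad$. For $\hat\xi\in\mathcal V_0$, (P1) and dominated convergence give
\begin{equation}\label{gateaux}
\eps^{-1}\big(X^{\bar\xi+\eps\hat\xi}-\bar X,\ \theta^{\bar\xi+\eps\hat\xi}-\bar\theta\big)\to(\hat X,\hat\theta)\qquad\text{in every }\mathcal S^s\times\mathcal M^{2,s}.
\end{equation}
The limit solves (\ref{var}) with $\hat X_T=\hat\xi$, and $\hat X_0=\E[\Gamma_T^{\intercal}\hat\xi]$ by It\^o's formula.

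\smallskip
\noindent\textbf{Case 1:} $x_0\notin\Int\mathcal A$. There is $a_1\ne0$ with $\ip{a_1}{X_0^\xi-x_0}\ge0$ for all $\xi\in\Uad$. By (\ref{gateaux}), $\E\ip{\Gamma_Ta_1}{\hat\xi}\ge0$ on $\mathcal V_0$. Take $\hat\xi=\one_B(v-\bar\xi)$, with $B\subseteq\{|\bar\xi|\le k\}$ and $v$ in a countable dense subset of $K$. This gives the SMP with $a_0=0$.

\smallskip
\noindent\textbf{Case 2:} $x_0\in\Int\mathcal A$. By Lemma \ref{square} or by (ii), the system (\ref{adjoint}) with $(a_0,a_1)=(1,0)$ has a solution $(p^0,q)$. We claim that
\begin{equation}\label{final}
C_0\big|\E[\Gamma_T^{\intercal}\hat\xi]\big|+\E\ip{p_T^0+\varpi}{\hat\xi}\ge0\qquad\text{for all }\hat\xi\in\mathcal V,
\end{equation}
where $\mathcal V$ is a convex set containing $0$ that we now specify.

Under (ii) take $\mathcal V=\mathcal V_0$. Write $\Delta(X^{\bar\xi+\eps\hat\xi},\theta^{\bar\xi+\eps\hat\xi})$ in terms of the averages of $g_x$ and $g_\theta$ over a segment in $(x,\theta)$. By dominated convergence, these averages tend to $g_x(\cdot)$ in every $\mathcal M^{1,s}$ and to $g_\theta(\cdot)$ in every $\mathcal M^{2,s}$. By (\ref{gateaux}) and Proposition \ref{lin}, the derivative of $J$ in the direction $\hat\xi$ is
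\[
\E\int_0^Tq_t\big(\ip{g_x(t)}{\hat X_t}+\ip{g_\theta(t)}{\hat\theta_t}\big)dt+\E\ip{\varpi}{\hat\xi}=\E\ip{p_T^0+\varpi}{\hat\xi}.
\]
Lemma \ref{calm} then gives (\ref{final}).

Under (i) use the localizing times
\[
S_k=T\wedge\inf\Big\{t:|\bar X_t|+\int_0^t\big(|\bar\theta_u|^2+|q_0g_\theta(u)|^2\big)du\ge k\Big\},\qquad k>|x_0|.
\]
Almost surely $S_k=T$ for large $k$. Take $S=S_k$, apply (\ref{vi}) to $\hat X^N$ and $\tau_N$, and let $N\to\infty$. Dominated convergence applies, because $\int_0^S|q_0g_\theta|^2dt\le k$, $Q\in\mathcal S^\varrho$, and $\hat\theta$ and $\bar Z$ lie in every $\mathcal M^{2,s}$. The same bounds show that $\sup_{t\le S}|p^0_t|\in L^s$ for $1<s<\varrho$. So It\^o's formula identifies the limit of the integral term with $\E\ip{p^0_S}{\hat X_S}$, and we obtain
\[
C_0\big|\E[\Gamma_S^{\intercal}\hat X_S]\big|+\E\ip{p_S^0+\one_{\{S=T\}}\varpi}{\hat X_S}+\E[\one_{\{S<T\}}\eta\Upsilon]\ge0,
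\]
with $\hat X_S$ given by (\ref{target}). Since $\Upsilon$ does not depend on $\eta$ or $\eta_0$, this extends by a limit and by homogeneity to all bounded $\F_S$-measurable $\eta\ge0$. Now take $\eta=0$ on $\{S<T\}$. We get (\ref{final}) for the set $\mathcal V$ of all $\eta(v-\bar\xi)$ with the following properties: $\eta$ and $v$ are $\F_T$-measurable, $\eta\ge0$ is bounded and vanishes off some $\{S_k=T\}$, and $v$ takes values in a compact subset of $\Int K$. This set is a convex cone.

In both cases, (\ref{final}) says that the image of $\mathcal V$ under $\hat\xi\mapsto(\E[\Gamma_T^{\intercal}\hat\xi],\,\E\ip{p_T^0+\varpi}{\hat\xi})$ misses the open convex cone $\{(x,s):s<-C_0|x|\}$. Separating the two sets gives $a_1\in\R^n$ such that
\[
\E\ip{p^0_T+\Gamma_Ta_1+\varpi}{\hat\xi}\ge0\qquad\text{for all }\hat\xi\in\mathcal V.
\]
The process $p=p^0+\Gamma a_1$ solves (\ref{adjoint}) with multipliers $(1,a_1)$. We conclude as in Case 1. Under (i) we use $B\subseteq\{S_k=T\}$ and the density of $\Int K$ in $K$.
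\end{proof}

\begin{remark}
In the classical variables, $g_x=f_x+f_u\tilde\sigma_x$ with $\tilde\sigma_x$ bounded. So when $\Int K\neq\emptyset$, Theorem \ref{positive} applies if $|f_x|+|f_u|\le L(1+|y|+|z|^2)$. If moreover $\sigma$ does not depend on $x$, no bound on $f_u$ is needed.
\end{remark}

\section{Counterexamples beyond the growth thresholds}

Let $K$ have dimension $m\ge1$. Invertible affine changes of $x$ and Brownian rescaling of time preserve Assumption \ref{A} and the SMP. They change (\ref{growth}) only through $L$ and a constant dilation of the argument of $\phi_i$. So we may assume that
\[
T=3,\qquad [-2,2]^m\times\{0\}\subseteq K\subseteq\R^m\times\{0\}.
\]
Both examples use $x_0=0$ and the following data:
\begin{gather*}
l^i=0\quad(i\le m),\qquad l^j=\mu_j(t)\theta_{11},\quad\mu_j(t)=t^j(1-t)^+\quad(m<j\le n),\\
\Phi(x)=\sin^2\frac{\pi x_1}{2},\qquad H(x)=\big((|x_1|-1)^+\big)^2+\sum_{i\ge2}x_i^2,\\
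h(x,y)=y+(y-\tfrac12)^2-\Phi(x)+H(x).
\end{gather*}
If $\Int K\ne\emptyset$, then $l=0$. Otherwise the drifts $l^j$ serve to exclude abnormal multipliers. Since $Y_0^\xi=\E[\Phi(\xi)+\int_0^3g\,dt]$,
\begin{equation}\label{cost}
J(\xi)=\E\int_0^3g(t,X^\xi_t,Y^\xi_t,Z^\xi_t,\theta^\xi_t)dt+(Y_0^\xi-\tfrac12)^2+\E H(\xi).
\end{equation}

Put $\alpha(t)=(1-t)^+$ and $\beta(s)=s^2/(1+s^2)$. We also fix three smooth functions:
\begin{itemize}
\item $\nu:\R\to[0,1]$ is positive exactly on $(0,1)$;
\item $\chi:[0,\infty)\to[0,1]$ vanishes on $[0,1]$ and equals $1$ exactly on $[2,\infty)$;
\item $\Psi$ is odd, $\Psi(s)=s$ on $[0,\frac12]$, $\Psi=0$ on $[1,\infty)$, and $0\le\Psi(s)\le s$ for $s\ge0$.
\end{itemize}
Each example specifies nondecreasing sequences $\lambda_k,M_k\to\infty$ $(k\ge1)$ with $\lambda_1,M_1\ge1$. We then set
\[
\delta_k=2^{-k}/M_k,\qquad \chi_k(z)=\chi(|z|/\lambda_k),\qquad \Psi_k(s)=\delta_k\Psi(s/\delta_k).
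\]

We shall need controls for which $X$ stands still while $Z$ is large. Given a deterministic $\zeta\in L^2(0,2)$, let $\mathsf Y$ be the martingale $\frac12+\int_0^{t\wedge2}\zeta\,dW^1$, stopped when it leaves $(0,1)$. Let $\mathsf Z$ be its integrand, and put
\[
\xi^\zeta=\sgn(W^1_3-W^1_2)\,\frac2\pi\arcsin\sqrt{\mathsf Y_2}\ e_1.
\]
Then $\xi^\zeta\in\Uad$, $\Phi(\xi^\zeta)=\mathsf Y_3$ and $H(\xi^\zeta)=0$. Its trajectory satisfies $X=0$ and $\theta=0$ on $[0,2]$, so $\xi^\zeta$ is feasible. If $g$ vanishes along $(X,\mathsf Y,\mathsf Z,\theta)$, then $Y^{\xi^\zeta}=\mathsf Y$ by uniqueness, and $J(\xi^\zeta)=0$.

\begin{lemma}\label{test}
Let $\bar\xi$ be feasible, with $H(\bar\xi)=0$ and $\bar Y_0=\frac12$. Suppose that $g_y(t)=0$, $g_z(t)=0$ and $g_x(t)=-\iota_te_1$ a.e., with $\iota$ bounded. If $\bar\xi$ satisfies the SMP with multipliers such that $a_0g_\theta(\cdot)=0$, then $a_0>0$ and $\int_0^3\iota_tdt$ is a.s.\ constant.
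\end{lemma}

\begin{proof}
We have $q\equiv a_0$ and $h_x(\bar\xi,\bar Y_0)=-\Phi_x(\bar\xi)$. Since $\bar\xi\in[-1,1]e_1$, the inequality (\ref{SMP}) says that $p^i_T=0$ for $i\le m$. The components $p^i$ with $i\ge2$ are constant. Hence $a_1^i=0$ for $2\le i\le m$, and
\[
a_1^1+\int_0^1\sum_{j>m}a_1^j\mu_j(t)\,dW^1_t=a_0\int_0^3\iota_tdt.
\]
The left side is Gaussian and the right side is bounded, so both are constant. The $\mu_j$ are linearly independent, so $a_1^j=0$ for $j>m$. If $a_0=0$, then $a_1^1=0$ as well, and the multipliers are trivial.
\end{proof}

\subsection{The derivative in the state}

The idea is to replace a term that is linear in $x_1$ near $0$ by a train of short pulses with the same time average. We use a different train for each scale of $|x_1|$. The cost hardly notices the replacement. But no pulse acts in a neighborhood of $x_1=0$, so the adjoint equation loses the term altogether.

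\begin{theorem}\label{ex1}
Let $K$ be convex with at least two points. Let $\phi_1\ge0$ be nondecreasing, with $\limsup_{s\to\infty}\phi_1(s)/s^2=\infty$. There are $x_0$ and data satisfying Assumption \ref{A} such that:

(i) $g,g_y,g_z$ are bounded, $g_\theta=0$, and $|g_x|\le L(1+\phi_1(|z|))$;

(ii) an optimal control exists, and $g_x$ is bounded along every optimal trajectory;

(iii) no optimal control satisfies the SMP.
\end{theorem}

\begin{proof}
\textbf{Step 1: The generator.} Choose $1\le\lambda_k\uparrow\infty$ with $M_k:=\phi_1(\lambda_k)\ge4^k\lambda_k^2$. Put $\psi_k=\Psi_k-\Psi_{k+1}$. Then
\[
\sum_k\psi_k=\Psi_1,\qquad|\psi_k|\le\delta_k,\qquad|\psi_k'|\le C,\qquad\operatorname{supp}\psi_k\subseteq\{\delta_{k+1}/2\le|s|\le\delta_k\}.
\]
Since $\delta_{k+1}\le\delta_k/2$, each $s$ lies in at most three of these supports. Note that $\psi_k'(0)=0$ for all $k$, whereas $\Psi_1'(0)=1$.

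Let $P_k$ be smooth and $1$-periodic, with $0\le P_k\le M_k$ and mean $1$, and positive on a set of measure at most $2/M_k$ in each period. Let $\eps>0$ be a number to be fixed in Step 2. Choose integers $N_k\ge k$ with $\sum_k\|\psi_k''\|_\infty/N_k\le\eps$, and put $G_k(t)=P_k(N_kt)$. Define
\begin{equation}\label{g1}
\begin{aligned}
g={}&\alpha(t)\nu(y)\Big\{\sum_kG_k(t)\big[\chi_k(z)\psi_k(x_1)+2\delta_k(1-\chi_k(z))\big]-\Psi_1(x_1)\Big\}\\
&+(2-t)^+\beta(x_1).
\end{aligned}
\end{equation}
The series equals $2\sum_k\delta_kG_k+\sum_kG_k\chi_k(\psi_k-2\delta_k)$. The first sum converges uniformly, because $\delta_kG_k\le2^{-k}$. The second is locally finite in $z$. So $g$ and its derivatives in $(x,y,z)$ are continuous, and $g,g_y,g_z$ are bounded independently of $\eps$. In particular, the constant $A$ of (P2) does not depend on $\eps$. The series in $g_x$ has at most three nonzero terms, each bounded by $CM_k\one_{\{|z|\ge\lambda_k\}}\le C\phi_1(|z|)$. This proves (i).

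\smallskip
\textbf{Step 2: A lower bound for the cost.} Put $R(t,s)=\sum_k\psi_k(s)\int_0^t(G_k(u)-1)du$. The $k$th integral has modulus at most $1/N_k$. Hence $R$ is of class $C^{1,2}$, vanishes for $|s|\ge1$, and satisfies
\[
|R|\le\eps s^2,\qquad|\partial_sR|\le\eps|s|,\qquad|\partial_s^2R|\le\eps,\qquad\partial_tR=\sum_kG_k\psi_k-\Psi_1.
\]
We can therefore write $g=\alpha\nu\,\partial_tR+\Pi+(2-t)^+\beta(x_1)$, where
\begin{equation}\label{Pi}
\Pi=\alpha\nu\sum_kG_k(1-\chi_k)(2\delta_k-\psi_k)\ \ge\ \alpha\nu\sum_k\delta_kG_k(1-\chi_k)\ \ge\ 0.
\end{equation}

Let $\xi$ be feasible, with trajectory $(X,Y,Z,\theta)$. The first component $U=X^1$ is a square integrable martingale with $U_0=0$. Its integrand is the first row $\theta^1$ of $\theta$. The process $\alpha(t)\nu(Y_t)R(t,U_t)$ vanishes at $t=0$ and at $t=1$. It\^o's formula gives
\[
\Big|\E\int_0^1\alpha(t)\nu(Y_t)\partial_tR(t,U_t)dt\Big|\le C\eps\,\E\int_0^1\big[U_t^2(1+|Z_t|^2)+|\theta^1_t|^2\big]dt.
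\]
Let $U^*_t=\sup_{s\le t}U_s^2$. By (P2) and Doob's inequality,
\[
\E\int_0^1U_t^2|Z_t|^2dt\le\E\int_0^1\E_t\Big[\int_t^1|Z_s|^2ds\Big]dU_t^*\le4A^2\,\E U_1^2.
\]
So the previous bound is at most $C_1\eps\,\E U_1^2$, where $C_1$ depends neither on $\eps$ nor on $\xi$.

Next, $s^2\le5\beta(s)+4((|s|-1)^+)^2$ for all $s$. By Jensen's inequality, for $t\in[1,2]$,
\[
\E U_1^2\le\E U_t^2\le5\,\E\beta(U_t)+4\,\E H(\xi).
\]
Multiply by $2-t$ and integrate over $[1,2]$. This gives $\E U_1^2\le10D(\xi)$, where
\[
D(\xi)=\E\int_0^2(2-t)\beta(U_t)dt+\E H(\xi).
\]
Fix $\eps=1/(20C_1)$. Then (\ref{cost}) yields
\begin{equation}\label{lower}
J(\xi)\ge\tfrac12D(\xi)+\E\int_0^1\Pi\,dt+(Y_0-\tfrac12)^2\ge0.
\end{equation}

\smallskip
\textbf{Step 3: The bound is attained.} Put $\zeta(t)=\sup_k2\lambda_k\one_{\{G_k(t)>0\}}$ on $[0,1]$, and $\zeta=0$ on $(1,2]$. Superquadratic growth is used at this point:
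\[
\int_0^1\zeta^2dt\le\sum_k\frac{8\lambda_k^2}{M_k}<\infty.
\]
For a.e.\ $t<1$, either $\nu(\mathsf Y_t)=0$, or $\chi_k(\mathsf Z_t)=1$ for every $k$ with $G_k(t)>0$. So $g$ vanishes along the trajectory of $\xi^\zeta$, and $J(\xi^\zeta)=0$. Thus $\xi^\zeta$ is optimal.

\smallskip
\textbf{Step 4: The SMP fails.} Let $\bar\xi$ be any optimal control. By (\ref{lower}), $\bar X^1=0$ on $[0,2]$, $H(\bar\xi)=0$ and $\bar Y_0=\frac12$. By (\ref{Pi}), for almost every $(t,\omega)$ and all $k$,
\begin{equation}\label{forced}
\alpha(t)\nu(\bar Y_t)G_k(t)>0\quad\Longrightarrow\quad\chi_k(\bar Z_t)=1.
\end{equation}
Now $\nu'=0$ where $\nu=0$, and $\nabla\chi_k=0$ where $\chi_k=1$. So (\ref{g1}) gives, along the trajectory,
\[
g=0,\qquad g_y=0,\qquad g_z=0,\qquad g_x=-\alpha(t)\nu(\bar Y_t)\,e_1.
\]
This completes (ii). By Lemma \ref{test}, (iii) follows once we show that $I=\int_0^1\alpha(t)\nu(\bar Y_t)dt$ is not a.s.\ constant.

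Since $g=0$, the process $\bar Y$ is a martingale with values in $[0,1]$. It is absorbed at its exit time $\tau$ from $(0,1)$, so $0<I\le\tau$ a.s. Fix $t\in(0,1)$. Since $N_k\to\infty$, the number $c_t=\int_0^t\zeta^2ds$ is positive. By (\ref{forced}), $\langle\bar Y\rangle_t\ge c_t$ on $\{\tau>t\}$. Write $\bar Y=\frac12+B_{\langle\bar Y\rangle}$ for a Brownian motion $B$, possibly on an enlarged space. Then
\[
\PP(\tau>t)\le\PP\Big(\sup_{s\le c_t}|B_s|<\tfrac12\Big)<1.
\]
So the positive variable $I$ takes arbitrarily small values with positive probability. It is not constant.
\end{proof}

\subsection{The derivative in the control}

\begin{theorem}\label{ex2}
Let $K$ be convex with at least two points and empty interior. Let $\phi_2\ge0$ be nondecreasing, with $\limsup_{s\to\infty}\phi_2(s)/s=\infty$. There are $x_0$ and data satisfying Assumption \ref{A}, with $g_x=0$ and $|g_\theta|\le L\phi_2(|z|)$, for which an optimal control exists and no optimal control satisfies the SMP. Along every optimal trajectory, $\int_0^T|g_\theta(t)|^2dt=\infty$ a.s.
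\end{theorem}

\begin{proof}
Here $m<n$. Choose $1\le\lambda_k\uparrow\infty$ with $\phi_2(\lambda_k)\ge M_k:=2^k\lambda_k$. Let $I_k\subset(1+2^{-k},1+2^{1-k})$ be an interval of length $M_k^{-2}$. Let $G_k$ be continuous and supported in $I_k$, with $0\le G_k\le M_k$ and $\int G_k^2dt\ge\frac12$. Define
\[
g=\nu(y)\sum_kG_k(t)\big[\chi_k(z)\Psi_k(\theta_{n1})+\delta_k(1-\chi_k(z))\big]+\alpha(t)\beta(|z|).
\]
Assumption \ref{A} holds as in Step 1 above. The $I_k$ are disjoint, so $|g_\theta|\le C\phi_2(|z|)$.

Every admissible $\xi$ has $\xi_n=0$, and $l^n=0$ for $t\ge1$. Hence $\theta_{n1}=0$ on $[1,3]$. So $g\ge0$ along every admissible trajectory, and $J\ge0$ by (\ref{cost}). The function $\zeta=\sum_k2\lambda_k\one_{I_k}$ is square integrable, and $J(\xi^\zeta)=0$. Thus $\xi^\zeta$ is optimal.

Let $\bar\xi$ be any optimal control. Then $H(\bar\xi)=0$, $\bar Y_0=\frac12$, and $g=0$ along the trajectory. It follows that $\bar Z=0$ on $[0,1]$, so $\bar Y_1=\frac12$. It also follows that $\chi_k(\bar Z_t)=1$ a.e.\ on $\{\nu(\bar Y_t)G_k(t)>0\}$. Therefore
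\[
g_y(t)=0,\qquad g_z(t)=0,\qquad|g_\theta(t)|=\nu(\bar Y_t)\sum_kG_k(t).
\]
The intervals $I_k$ accumulate at $t=1$, where $\nu(\bar Y_1)>0$. Hence $\int_0^3|g_\theta|^2dt=\infty$ a.s. Since $q\equiv a_0$, Definition \ref{defSMP} forces $a_0=0$. Lemma \ref{test} excludes this.
\end{proof}

Theorems \ref{positive}, \ref{ex1} and \ref{ex2} together prove Theorem \ref{main}.

\begin{remark}
Both generators are $C^\infty$ in $(x,y,z,\theta)$. In $t$ we claim only continuity, which is what \cite{JX} assumes. We have not examined whether the thresholds change for data that are smooth in $t$, or whether the bounds on $g_y$ and $g_z$ can be weakened.
\end{remark}

\section{An application to robust utility maximization with portfolio-dependent risk aversion}

Consider the investor of \cite[Section 4]{JX}. Here $n=1$, $K=[0,\infty)$ and $x_0>0$. The interest rate $\mathsf r_t$ and the risk premium $\varphi_t\in\R^d$ are continuous and deterministic, and the investor consumes at rate $cX_t$. The row vector $\theta_t$ is the volatility of wealth. We take $\Phi=\arctan$, $h(x,y)=-y$, and
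\[
l(t,x,\theta)=(c-\mathsf r_t)x-\theta\varphi_t,\qquad g(t,x,y,z,\theta)=U(cx)-\beta y-\tfrac12\mathsf a(\theta)|z|^2.
\]
The constants $c,\beta$ are positive, and $U$ is bounded with a bounded continuous derivative. The risk aversion $\mathsf a$ is any bounded positive $C^1$ function of the position.

Since $g_\theta=-\frac12\mathsf a_\theta(\theta)|z|^2$, the hypotheses of \cite{JX} hold only when $\mathsf a$ is constant. Theorem \ref{positive}(i) applies to every such $\mathsf a$. Moreover $X_0^\xi=\E[\Gamma_T\xi]$ with $\Gamma_T>0$, so $\mathcal A=[0,\infty)$ and we may take $a_0=1$.

Let $\bar\xi$ be an optimal terminal wealth, if one exists. Lemma \ref{square} gives
\[
\int_0^T|\mathsf a_\theta(\bar\theta_t)|^2|\bar Z_t|^4dt<\infty\qquad\text{a.s.}
\]
So the adjoint system
\[
\left\{
\begin{array}{l}
dp_t=\big[(c-\mathsf r_t)p_t+cU'(c\bar X_t)q_t\big]dt-\big[p_t\varphi_t^{\intercal}+\frac12q_t|\bar Z_t|^2\mathsf a_\theta(\bar\theta_t)\big]dW_t,\\[2pt]
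dq_t=-\beta q_tdt-\mathsf a(\bar\theta_t)q_t\bar Z_t^{\intercal}dW_t,\qquad p_0=a_1,\quad q_0=-1,
\end{array}\right.
\]
is solvable on $[0,T]$. For some $a_1$ we have $p_T+q_T/(1+\bar\xi^{\,2})\ge0$, with equality on $\{\bar\xi>0\}$. Since $q_T<0$, it follows that $p_T>0$ and
\[
\bar\xi=\sqrt{\Big(-\frac{q_T}{p_T}-1\Big)^+}.
\]
Thus the representation that Ji and Xu found for constant risk aversion holds for all these functions $\mathsf a$, with one additional martingale term in the equation for $p$.

\end{document}
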